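# Reachable phase durations in rhythmic networks with strong inhibition: a global analysis *via* a Perron–Frobenius timing equation

Claude

*Autonomous unpublished manuscript*

Tonic inputs tune the phase durations of neural rhythms, but a sensitivity calculation at one limit cycle does not reveal which durations a circuit can produce. We study this global question for inhibitory firing-rate networks of $n\ge3$ heterogeneous units with a common time constant. Each unit inhibits its cyclic successor with a fixed weight, and the other units with weights proportional to a sufficiently large but finite $\beta$. We consider *sequential rhythms*, in which the units fire in cyclic order, at most two at a time, and each fires alone for at least one time constant.

For threshold-linear units whose successor weights have product less than one, every division of the cycle among the $n$ phases occurs for exactly one ray of inputs and at exactly one period. The rhythm is stable if the ratio of its longest to its shortest phase is at most a small constant times $\beta/\log\beta$. Curvature of the firing-rate function frees the period. For concave functions, and for convex functions when $n$ is odd, two spectral radii delimit a full-dimensional set of durations. Away from the boundary of this set, each duration vector is produced by exactly one input in a suitable compact range. For convex functions and even $n$, uniqueness can fail. If the rates have a ceiling and the successor weights are large enough, one fixed network produces every list of $n$ durations above a floor, each on a stable limit cycle.

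## 1 Introduction

Breathing, walking and feeding consist of phases whose lengths must change with the demands on the animal. The central pattern generators (CPGs) behind these behaviors can be retuned by tonic inputs, with no change in their connections. A basic question about any CPG model is therefore which lists of phase durations its inputs can produce, and whether a desired list determines the input.

Daun et al. (2009) analyzed the control of phase durations in two-cell circuits. Yu, Rubin and Thomas (2023) took up three-phase rhythms, using the local timing response curve (lTRC) of Wang et al. (2021) to compare relaxation oscillators, heteroclinic cycles and a competitive threshold-linear network. In their heteroclinic model, an input acted almost entirely on the preceding phase. In their threshold-linear model, it lengthened two phases and shortened the third. They suggested that saddle points account for the difference, and raised the possibility that control properties depend on the number of units or on its parity. Their analysis concerns small perturbations of a symmetric three-unit circuit.

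Here we determine the reachable durations for a class of firing-rate networks of any size. The class contains their threshold-linear architecture when the stronger of its two inhibitory weights is sufficiently large. For sequential rhythms, defined in section 2, we obtain three conclusions.

1. With threshold-linear units and successor weights of product less than one, the inputs can set the relative phase durations arbitrarily, but these then determine the period (Theorem 2).
2. With concave units, or an odd number of convex units, the inputs control all $n$ durations in an explicit open region, away from its boundary (Theorem 3). For suitable saturating networks, all sufficiently long durations are reached by stable rhythms (Corollary 4). The parity restriction cannot be dropped (Proposition 6).
3. On compact ranges of inputs for which each unit can escape its predecessor's inhibition, the slope of the firing-rate function determines the response pattern. Saturated units show the heteroclinic pattern, up to $O(\beta^{-1/2})$, with no equilibrium near the orbit (Theorem 5).

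The existence and uniqueness statements are exact at finite $\beta$. The main difficulty is that the durations are unbounded for a fixed network, and long durations are extremely sensitive to the inputs. We therefore prescribe the durations and solve for the inputs. Positivity of the lTRC then yields estimates that are uniform over all long durations.

Section 2 describes the models. Section 3 states a timing equation and derives the control results from it. Section 4 discusses earlier work and limitations. The timing equation is proved in the appendices.

## 2 Model systems

### 2.1 Competitive firing-rate network

**Equations.** Let $n\ge3$, with indices taken modulo $n$. We consider

$$\dot x_i=-x_i+\varphi_i(y_i),\qquad y_i=\theta_i-\sum_j B_{ij}x_j. \tag{1}$$

The tonic inputs $\theta_i$ are the control parameters. The weights are

$$B_{ii}=0,\qquad B_{i+1,i}=a_i,\qquad B_{ij}=\beta b_{ij}\ \text{ otherwise}, \tag{2}$$

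where the $a_i$ and $b_{ij}$ are fixed positive numbers. The net inputs obey

$$\dot y_i=-y_i+\theta_i-\sum_jB_{ij}\varphi_j(y_j). \tag{3}$$

**Firing-rate functions.** Each $\varphi_i$ vanishes on $(-\infty,0]$. On $[0,\infty)$ it is nondecreasing and $C^2$, with $\varphi_i'(0)>0$. Derivatives at zero are taken from the right. All units of a network belong to one of three classes:

- *threshold-linear*: $\varphi_i(y)=\max\{y,0\}$;
- *compressive*: $\varphi_i$ is concave on $[0,\infty)$ and $\varphi_i''(0)<0$;
- *expansive*: $\varphi_i$ is convex on $[0,\infty)$ and $\varphi_i''(0)>0$.

The gain $g_i(y)=\varphi_i(y)/y$ has negative derivative on $(0,\infty)$ for compressive units and positive derivative for expansive units. We set $g_i(0)=\varphi_i'(0)$, $G(\theta)=\operatorname{diag}(g_i(\theta_i))$ and $\varphi(\theta)=(\varphi_i(\theta_i))_i$.

Threshold-linear units with equal $a_i<1$ and all $b_{ij}=1$ give the cyclic networks of Morrison et al. (2016). Yu et al. (2023) simulated the case $n=3$, $a_i=0.75$, $\beta=1.5$.

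### 2.2 Sequential rhythms

Unit $i$ *fires* when $y_i>0$. A **sequential rhythm** is a periodic solution whose period is divided by times $T_0<T_1<\dots<T_n$ into phases of the following form. Phase $i$ is $(T_{i-1},T_i)$. It begins with an open interval, of length at least $1$, on which only unit $i$ fires. It ends with a nonempty open interval on which exactly units $i$ and $i+1$ fire, and these two intervals share an endpoint. Thus phase $i$ ends when unit $i$ stops firing.

The durations are $t_i=T_i-T_{i-1}$, the period is $T=\sum_i t_i$, and the *duty vector* is $d=t/T$. We identify time translates. A rhythm is *stable* if its nontrivial Floquet multipliers lie inside the unit circle.

Every periodic solution satisfies $0\le x_i\le\varphi_i(\theta_i)$. A sequential rhythm therefore has $\theta_i>0$ for all $i$.

## 3 Phase-duration control

Near the end of phase $i$, unit $i+1$ is held down by unit $i$ and by the decaying inhibition from unit $i-1$. This suggests defining $q=q(t)$ and a nonnegative matrix $M=M(q)$ by

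$$q_i=\beta b_{i+1,i-1}e^{-t_i},\qquad (Mz)_{i+1}=a_iz_i+q_iz_{i-1}. \tag{4}$$

The matrix $M(q)$ is irreducible for every $q\in[0,\infty)^n$. The value $q_i=0$ represents $t_i=\infty$, so a compact set of values of $q$ can contain arbitrarily long durations.

Put $\varepsilon=\beta^{-1/2}$. A *box* is a set $K=[\theta_-,\theta_+]^n$ with $0<\theta_-<\theta_+$. Positive constants $c,C$, and the meaning of "large $\beta$", may depend on the $a_i$, $b_{ij}$, $\varphi_i$ and on the sets and numbers fixed in a statement. They do not depend on the durations, and $c,C$ do not depend on $\beta$. We write $O_1(\varepsilon)$ for a $C^1$ function bounded by $C\varepsilon$ together with its first partial derivatives.

**Proposition 1 (timing equation).** *Fix a box $K$ and a number $L$, and let $\mathcal D=[\log\beta-L,\infty)^n$. For large $\beta$, the following hold.*

*(i) Every sequential rhythm with input in $K$ has $t_i\ge\log\beta-L_0$ for all $i$, where $L_0=L_0(K)$.*

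*(ii) There is a function $E=O_1(\varepsilon)$ on $K\times\mathcal D$ such that $\theta\in K$ produces a sequential rhythm with durations $t\in\mathcal D$ if and only if*

$$\theta=M(q(t))\,\varphi(\theta)+E(\theta,t). \tag{5}$$

*The pair $(\theta,t)$ determines the rhythm.*

*(iii) This rhythm is stable if $t_i\varphi_i'(\theta_i)\le c\beta$ for all $i$.*

*(iv) For threshold-linear units, $t_j\,|\partial E/\partial t_j|\le C$ for all $j$.*

The proof is in Appendices A and B. To use the proposition we need two standard tools.

The first is the Perron–Frobenius theorem (Berman and Plemmons, 1994). The spectral radius $\rho$ of an irreducible nonnegative matrix is a simple eigenvalue with positive left and right eigenvectors. No other eigenvalue has a nonnegative eigenvector, and $\rho$ is strictly increasing in each entry.

The second is *persistence of a unique zero*. Let $F(z,q)\in\mathbb R^n$ be $C^1$, with $z$ in a compact convex body in $\mathbb R^n$ and $q$ in a compact set. Suppose that each $F(\cdot,q)$ has exactly one zero, which is interior and nondegenerate. Then for small $\varepsilon$, uniformly in $q$, every $O_1(\varepsilon)$ perturbation has exactly one zero, which is nondegenerate and within $C\varepsilon$ of the original. Indeed, the contraction mapping theorem applies on a ball of uniform radius, and $|F|$ is bounded below outside that ball.

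### 3.1 Threshold-linear units

For these units, the scaling $(x,\theta)\mapsto(\kappa x,\kappa\theta)$, $\kappa>0$, maps solutions to solutions without changing their timing. Only the ray through $\theta$ matters, which leaves $n-1$ effective controls. We show that they are global coordinates on the duty vectors.

**Theorem 2.** *Let the units be threshold-linear, with $\prod_ia_i<1$, and let $\beta$ be large. For every $d\in(0,1)^n$ with $\sum_i d_i=1$, exactly one input with $\sum_i\theta_i=1$ produces a sequential rhythm with duty vector $d$. This rhythm is unique. Its period $T(d)$ is a $C^1$ function of $d$, and*

$$\Big|T(d)\min_id_i-\log\beta\Big|\le C,\qquad |\rho(M(q(t)))-1|\le C\varepsilon. \tag{6}$$

*The rhythm is stable if $\max_i d_i/\min_i d_i\le c\beta/\log\beta$.*

*Proof.* We first bound the inputs. Let $s$ be the time since the start of phase $i$. While unit $i$ fires alone, (3) gives $y_i\ge\theta_i(1-e^{-s})$. Hence $x_i\ge(1-2/e)\theta_i$ when unit $i+1$ starts firing, and so

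$$\theta_{i+1}\ge(1-2/e)\,a_i\theta_i.$$

Going around the cycle shows that all normalized inputs of sequential rhythms lie in a box $K_1$ independent of $\beta$.

The graph of $M$ has a cycle of weight $q_i\prod_{j\ne i-1,i}a_j$, so $\rho(M)\to\infty$ as any $q_i\to\infty$. Choose $L\ge L_0(K_1)$ so large that $\rho(M(q(t)))\ge2$ whenever $\min_i t_i=\log\beta-L$. By Proposition 1(i), every sequential rhythm has $t\in\mathcal D$. For $q$ in the compact set $\prod_i[0,b_{i+1,i-1}e^L]$, the normalized Perron vectors form a compact set of positive vectors. Choose a box $K\supset K_1$ containing them in its interior.

Now consider

$$\lambda\theta=M(q(t))\theta+E(\theta,t),\qquad \sum_i\theta_i=1. \tag{7}$$

Here $\theta\in K$, and $\lambda$ ranges over a compact interval whose interior contains $1$ and all the spectral radii in question. Without $E$, the only solution is the Perron pair. It is nondegenerate because the eigenvalue is simple. By persistence, (7) has a unique solution $(\lambda(t),\theta(t))$, which is $C^1$ in $t$, and $\lambda(t)=\rho(M)+O(\varepsilon)$. By Proposition 1(ii), $t$ is the duration vector of a sequential rhythm exactly when $\lambda(t)=1$. The normalized input and the rhythm are then unique.

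Differentiating (7) gives

$$\frac{\partial\lambda}{\partial t_j}=-q_j\Big(\frac{\partial\rho}{\partial q_j}+O(\varepsilon)\Big)+O\Big(\Big|\frac{\partial E}{\partial t_j}\Big|\Big).$$

Positivity of the Perron vectors and compactness give $\partial\rho/\partial q_j\ge c$. Proposition 1(iv) therefore yields

$$\sum_jt_j\frac{\partial\lambda}{\partial t_j}\le-c\sum_jt_jq_j+C.$$

Since $\rho(M(0))=(\prod_i a_i)^{1/n}<1$, the equality $\lambda(t)=1$ forces $\max_jq_j\ge c$. At such a point the right side is at most $-c\log\beta+C<0$.

Follow the ray $T\mapsto Td$ from the point where it enters $\mathcal D$. Initially $\lambda>1$, for large $T$ we have $\lambda<1$, and at every root of $\lambda=1$ the derivative is negative. There is thus exactly one root, and it is $C^1$ in $d$ by the implicit function theorem.

The bounds $t\in\mathcal D$ and $\max_jq_j\ge c$ give the first part of (6), and $\lambda=1$ gives the second. Stability follows from (6) and Proposition 1(iii). ∎

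For three identical units, with $a_i=a$ and $b_{ij}=1$, expanding $\det(I-M)$ turns (6) into

$$a^3+a(q_1+q_2+q_3)+q_1q_2q_3=1+O(\varepsilon),\qquad q_i=\beta e^{-t_i}.$$

This relation among the three durations holds for every sequential rhythm, whatever the input.

### 3.2 Compressive and expansive units

When the gain varies with the input, the surface $\rho=1$ opens into a region. With $\mathbf 1=(1,\dots,1)$, define

$$\rho_0(q)=\rho\big(M(q)G(0)\big),\qquad \rho_\infty(q)=\lim_{y\to\infty}\rho\big(M(q)G(y\mathbf 1)\big)\in[0,\infty],$$

and let

$$\mathcal S=\{q\in[0,\infty)^n:\ 1\text{ lies strictly between }\rho_0(q)\text{ and }\rho_\infty(q)\}.$$

**Theorem 3.** *Let the units be compressive, or let them be expansive with $n$ odd.*

*(a) Given a box $K$, for large $\beta$ every sequential rhythm with input in $K$ has $q(t)\in\mathcal S$.*

*(b) Let $\mathcal S_0\subset\mathcal S$ be compact. For every sufficiently large box $K$, the following holds for large $\beta$. Each $t$ with $q(t)\in\mathcal S_0$ is the duration vector of a sequential rhythm for exactly one input in $K$. This input lies within $C\varepsilon$ of the unique positive solution of*

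$$\theta=M(q)\varphi(\theta). \tag{8}$$

*The rhythm is unique, and it is stable if $t_i\varphi_i'(\theta_i)\le c\beta$ for all $i$.*

*Proof.* (a) Apply Proposition 1 with $L=L_0(K)$. It gives $MG(\theta)\theta=\theta+O(\varepsilon)$. Pairing with a left Perron vector shows that $\rho(MG(\theta))=1+O(\varepsilon)$. For compressive units and $\theta\in K$,

$$G(0)\ge(1+c)G(\theta),\qquad G(2\theta_+\mathbf 1)\le(1-c)G(\theta).$$

Thus $\rho_0>1>\rho_\infty$. For expansive units the roles of $0$ and $2\theta_+\mathbf 1$ are exchanged.

(b) We show that (8) has a unique positive solution, and that it is nondegenerate, for each $q\in\mathcal S$.

*Existence.* We use the cone compression and expansion theorem (Krasnosel'skii, 1964). A continuous map $F$ of $[0,\infty)^n$ into itself has a nonzero fixed point if, within this cone, $F(\theta)\not\le\theta$ on one sphere about the origin and $F(\theta)\not\ge\theta$ on another.

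Take $F=M\varphi$. If $\ell$ is a left Perron vector of $MG(0)$, then $\ell\cdot(F(\theta)-\theta)$ has the sign of $\rho_0-1$ for small $\theta\neq0$.

Next choose $y$ so large that $\rho(MG(y\mathbf 1))-1$ has the sign of $\rho_\infty-1$. The functions $\varphi_i(\theta_i)-g_i(y)\theta_i$ are bounded above for compressive units and below for expansive units. If $\ell$ is now a left Perron vector of $MG(y\mathbf 1)$, it follows that $\ell\cdot(F(\theta)-\theta)$ has the sign of $\rho_\infty-1$ for large $|\theta|$.

The two signs are opposite, so a nonzero fixed point exists. It is positive because $\theta_{i+1}\ge a_i\varphi_i(\theta_i)$.

*Uniqueness and nondegeneracy.* A positive solution $\theta$ satisfies $\rho(MG(\theta))=1$. Let $z$ be its difference from another positive solution, or a kernel vector of the linearization of (8). In either case

$$z=M\Gamma z,$$

where $\Gamma$ is a diagonal matrix of secant slopes or derivatives of the $\varphi_i$. For $v>0$, the secant slope of $\varphi_i$ between $\theta_i$ and $v$ is

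$$g_i(\theta_i)+v\,\frac{g_i(\theta_i)-g_i(v)}{\theta_i-v},$$

and the derivative at $\theta_i$ is $g_i(\theta_i)+\theta_ig_i'(\theta_i)$.

For compressive units we obtain $0\le\Gamma_{ii}<g_i(\theta_i)$. Hence $\rho(M\Gamma)<1$ and $z=0$.

For expansive units we obtain $\Gamma_{ii}>g_i(\theta_i)$, so $\rho(M\Gamma)>1$. Because $n$ is odd, two cyclically consecutive entries of $z$ are both nonnegative or both nonpositive. The recursion

$$z_{i+1}=a_i\Gamma_{ii}z_i+q_i\Gamma_{i-1,i-1}z_{i-1}$$

carries that sign around the cycle. If $z\ne0$, one of $\pm z$ is then a nonnegative eigenvector of $M\Gamma$ with eigenvalue $1$. This contradicts $\rho(M\Gamma)>1$.

*Finite $\beta$.* By the implicit function theorem, the solution of (8) is continuous in $q$. The solutions for $q\in\mathcal S_0$ therefore form a compact set of positive vectors. Take any box containing this set in its interior, and choose $L$ so that $q(t)\in\mathcal S_0$ implies $t\in\mathcal D$. Persistence and Proposition 1 complete the proof. ∎

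For example, suppose that the units are expansive with unbounded gain and that $\prod_i a_i\varphi_i'(0)<1$. Then $\mathcal S$ contains a neighborhood of $q=0$ in the orthant, so for odd $n$ all sufficiently long durations are reachable. A ceiling on the firing rate also removes the restriction on stability.

**Corollary 4.** *Let the units be compressive, with $\varphi_i=\bar\varphi_i$ constant on $[\bar y_i,\infty)$, and suppose that $a_i\bar\varphi_i>\bar y_{i+1}$ for all $i$. Given $L$, there is a box $K$ such that the following holds for large $\beta$. Every $t\in[\log\beta-L,\infty)^n$ is the duration vector of a sequential rhythm for exactly one input in $K$, and all of these rhythms are stable.*

*Proof.* The rates are bounded, so $\rho_\infty=0$. Concavity gives

$$\bar\varphi_{i+1}\le\varphi_{i+1}'(0)\,\bar y_{i+1}<\varphi_{i+1}'(0)\,a_i\bar\varphi_i.$$

Thus $\prod_i a_i\varphi_i'(0)>1$, so $\rho_0(q)>1$ for all $q$, and $\mathcal S=[0,\infty)^n$. Apply Theorem 3 with $\mathcal S_0=\prod_i[0,b_{i+1,i-1}e^L]$. The solution of (8) is $\theta_{i+1}=a_i\bar\varphi_i+q_i\bar\varphi_{i-1}$. The true input is within $C\varepsilon$ of it and hence satisfies $\theta_i>\bar y_i$. So $\varphi_i'(\theta_i)=0$, and the stability condition holds for every $t$. ∎

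### 3.3 Independent phase modulation and parity

We now return to the response to a single input. Define

$$\mu_i=\theta_{i+1}-a_i\varphi_i(\theta_i),\qquad \Omega=\{\theta\in(0,\infty)^n:\mu_i>0\text{ for all }i\}.$$

The number $\mu_i$ is the margin by which unit $i+1$ can overcome the inhibition from unit $i$.

**Theorem 5.** *Consider any of the three classes, and fix a compact set $\Omega_0\subset\Omega$. For large $\beta$, each $\theta\in\Omega_0$ produces exactly one sequential rhythm. It is stable, it stays at distance at least $c$ from every equilibrium, and*

$$t_i=\log\frac{\beta b_{i+1,i-1}\,\varphi_{i-1}(\theta_{i-1})}{\mu_i}+O_1(\varepsilon). \tag{9}$$

*In particular, up to $O(\varepsilon)$,*

$$\frac{\partial t_{i-1}}{\partial\theta_i}=-\frac1{\mu_{i-1}},\qquad \frac{\partial t_i}{\partial\theta_i}=\frac{a_i\varphi_i'(\theta_i)}{\mu_i},\qquad \frac{\partial t_{i+1}}{\partial\theta_i}=\frac{\varphi_i'(\theta_i)}{\varphi_i(\theta_i)}, \tag{10}$$

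*and all other responses vanish. For compressive units, and for expansive units with $n$ odd, the matrix $\partial t/\partial\theta$ is invertible throughout $\Omega_0$.*

*Proof.* Work on a compact neighborhood of $\Omega_0$ in $\Omega$, contained in a box $K$. Equation (5) is equivalent to

$$t_i=\log\frac{\beta b_{i+1,i-1}\,\varphi_{i-1}(\theta_{i-1})}{\mu_i-E_{i+1}(\theta,t)}.$$

Fix a sufficiently large $L\ge L_0(K)$. For large $\beta$, the right side maps $\mathcal D$ into its interior with Lipschitz constant $O(\varepsilon)$. This gives existence, uniqueness, (9) and (10). Stability follows because $t_i=O(\log\beta)$.

To leading order, $\partial t/\partial\theta$ is obtained from $I-M\operatorname{diag}(\varphi_i'(\theta_i))$ by permuting and rescaling rows, where $q_i=\mu_i/\varphi_{i-1}(\theta_{i-1})$. With this $q$, the input $\theta$ solves (8). Invertibility thus follows from the nondegeneracy argument in Theorem 3 and compactness.

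Suppose that an equilibrium has $x_j>\theta_+/(\beta\min b_{kl})$. Then all units other than $j$ and $j+1$ are silent, so $x_{j+1}\ge\varphi_{j+1}(\mu_j)\ge c$. This silences unit $j$, a contradiction. All equilibria are therefore within $C/\beta$ of the origin. On the rhythm, $\max_jx_j\ge c$ at all times, as shown in Appendix B.1. ∎

For threshold-linear units, (10) says that increasing $\theta_1$ lengthens phases 1 and 2 and shortens phase $n$. These are the signs computed by Yu et al. (2023). Both lengthening effects are proportional to $\varphi_1'(\theta_1)$. For a saturated unit only the shortening of the preceding phase remains, which is the pattern they found in the heteroclinic model.

The next example shows that oddness is needed in both Theorem 3 and Theorem 5.

**Proposition 6.** *Let $n\ge4$ be even, $a_i=1/16$, $b_{ij}=1$, and $\varphi_i(y)=y+y^2$ for $y\ge0$. For large $\beta$, two different inputs in $[1/2,3]^n$ produce stable sequential rhythms with the same durations $t_i=\log(16\beta/5)$. Moreover, $\partial t/\partial\theta$ is singular at some input $u\mathbf 1$ with $1<u<3$.*

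*Proof.* These durations give $q_i=5/16$, so $\rho_0=3/8$, $\rho_\infty=\infty$ and $q\in\mathcal S$. Both $(1,2,1,2,\dots)$ and $(2,1,2,1,\dots)$ solve (8). At either solution, two steps of the linearized recursion are given, up to the order of the factors, by

$$\begin{pmatrix}5/16&15/16\\1&0\end{pmatrix}\begin{pmatrix}3/16&25/16\\1&0\end{pmatrix}.$$

This matrix has trace $655/256$ and determinant $375/256$. Its eigenvalues are positive and lie on opposite sides of $1$, so the recursion has no nonzero periodic solution. Both solutions of (8) are therefore nondegenerate and persist as solutions of (5). The rhythms are stable by Proposition 1(iii).

The inputs $u\mathbf 1$, $1\le u\le3$, lie in $\Omega$. At these inputs $\partial t/\partial\theta$ is circulant, by symmetry and uniqueness. By (10), its eigenvalue on $(1,-1,1,-1,\dots)$ is

$$\frac{1+a_1\varphi_1'(u)}{u-a_1\varphi_1(u)}-\frac{\varphi_1'(u)}{\varphi_1(u)}+O(\varepsilon).$$

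This equals $-1/7+O(\varepsilon)$ at $u=1$ and $1/18+O(\varepsilon)$ at $u=3$. It is real and continuous in $u$, so it vanishes in between. ∎

## 4 Discussion

Under strong inhibition, the firing-rate function determines how much control tonic inputs have over a sequential rhythm. Table 1 summarizes the results, each subject to the hypotheses stated above.

| Units | Reachable durations | Input for given durations |
|---|---|---|
| Threshold-linear | Every duty vector, at one period each | Unique up to scale |
| Compressive | $\rho_\infty<1<\rho_0$, away from the boundary | Unique in the box |
| Compressive, as in Corollary 4 | All durations above a floor, stably | Unique in the box |
| Expansive, $n$ odd | $\rho_0<1<\rho_\infty$, away from the boundary | Unique in the box |
| Expansive, $n$ even | Not classified here | Can be nonunique |

*Table 1: Control of sequential rhythms for large $\beta$.*

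**Threshold-linear networks.** The scaling symmetry is well known. In particular, uniform drive changes the amplitude but not the frequency of the oscillators of Matsuoka (1985, 1987), who also considered nonlinear modifications for frequency control. Morrison et al. (2016) and Zang et al. (2023) gave conditions that exclude stable equilibria. Bel et al. (2021) established periodic solutions in three-unit networks and examined their dependence on parameters. Theorem 2 adds that, in the present regime, scaling is the only redundancy in the inputs and no duty vector is missed.

One consequence of scaling holds for all weights. If the phase boundaries are scale invariant, then any hyperbolic limit cycle that crosses them transversally satisfies $\sum_j\theta_j\,\partial t_i/\partial\theta_j=0$. The circulant threshold-linear response matrix of Yu et al. (2023) is therefore exactly singular, and the finite condition number in the arXiv version of that paper reflects numerical approximation. Centered differences of their simulated duration changes are $0.070$, $0.064$ and $-0.132$, which sum to $0.002$.

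**Heteroclinic cycles.** Theorem 5 shows that nearly independent phase modulation does not require saddles. Passage near saddles can in fact restrict the duty vector. Consider

$$\dot x_i=x_i\Big(1-\sum_jP_{ij}x_j\Big)+u_i,\qquad u_i>0,\quad P_{ii}=1.$$

Averaging $\dot x_i/x_i$ over a positive periodic orbit gives $\sum_jP_{ij}\langle x_j\rangle>1$. If a bounded family of such orbits spends asymptotically all of its time at the axial saddles, in proportions $d_j$, then $Pd\ge\mathbf 1$. Since $P_{i+1,i}<1$ along a heteroclinic cycle, duty vectors near the vertices of the simplex are excluded. The networks of Theorem 2 have no such restriction.

**Other related work.** Input-dependent periods have been analyzed in two-population competition models (Curtu et al., 2008), inhibitory sequence networks (Murray and Escola, 2017) and a stick insect CPG (Aminzare and Rubin, 2025). Horchler et al. (2015) designed heteroclinic cycles with prescribed timing. Wroblowski and Sepulchre (2026) set the delays in excitable rings by tuning cellular and synaptic parameters. Perron–Frobenius theory was applied to cycles in piecewise-linear networks by Glass and Pasternack (1978). Here it is applied to an inverse problem, in which the network is fixed and the desired durations define the matrix.

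**Limitations.** We have not estimated how large $\beta$ must be, so the theorems make no claim about the value $\beta=1.5$ used by Yu et al. Their phases are also delimited differently, by which $x_i$ is largest. Our uniqueness statements concern sequential rhythms and do not exclude other periodic solutions. Stability is local, and we do not assert it when some $t_i\varphi_i'(\theta_i)$ exceeds $c\beta$. The proofs use a common time constant and a firing threshold with finite, positive slope. The reachable set at moderate inhibition, where three units can fire together, is not determined here.

## Appendix A: Analysis of a single phase

Fix $i$, and write $u=\theta_i$, $w=\theta_{i+1}$, $a=a_i$, $k=\beta b_{i,i+1}$, $\varphi=\varphi_i$ and $\psi=\varphi_{i+1}$. Let $s$ be the time since the start of phase $i$. By (3), the variables $V=u-y_i$ and $Y=y_{i+1}$ obey the planar system

$$\begin{aligned}\dot V&=-V+k\psi(Y),&V(0)&=u-H,\\ \dot Y&=-Y+w-a\varphi(u-V),&Y(0)&=w-\beta Q.\end{aligned} \tag{11}$$

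Here $H$ is the initial net input to unit $i$, and $\beta Q$ is the initial inhibition of unit $i+1$. The phase ends when $V=u$. We have

$$Y(s)=w-\beta Qe^{-s}-a\,m(s),\qquad m(s)=\int_0^se^{r-s}\varphi(u-V(r))\,dr. \tag{12}$$

We prescribe the duration $\tau$ and solve for $w$. Fix $L$ and $0<Q_-<Q_+$, and let the *data* range over

$$u\in[\theta_-,\theta_+],\quad H\in[0,\theta_-/2],\quad Q\in[Q_-,Q_+],\quad \tau\ge\log\beta-L.$$

**Lemma 7.** *For large $\beta$ and all such data, exactly one $w$ gives $V(\tau)=u$. For this $w$, put $\hat H=Y(\tau)$ and $A=m(\tau)$.*

*(a) We have $V<u$ on $(0,\tau)$, $\dot V(\tau)>0$, and $\dot Y>0$ on $[0,\tau]$. The function $Y$ has a zero $\sigma\in[\log\beta-C,\tau)$. Moreover, $\hat H\ge c\varepsilon$, and $m=\varphi(u)+O(\varepsilon)$ on $[\sigma,\tau]$.*

*(b) The three remainders $w-a\varphi(u)-\beta Qe^{-\tau}$, $\hat H$ and $A-\varphi(u)$ are $O_1(\varepsilon)$ as functions of the data.*

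*(c) For threshold-linear units, their $\tau$-derivatives are also bounded by $C/\tau$.*

*(d) If $\tau\varphi'(u)\le c\beta$, every first-order variation with $\delta u=\delta w=0$ satisfies $|\delta\tau|\le C(|\delta H|+|\delta Q|)$.*

### A.1 Existence and shape

Since $V>0$, we have $0\le m\le\varphi(u)$. If $w\le0$, then $Y<0$ and $V(\tau)<u$. If $w\ge a\varphi(\theta_+)+Q_+e^{L+1}+1$, then $Y\ge1$ on $[\tau-1,\tau]$, so $V(\tau)\ge k\psi(1)/2>u$. Thus roots $w$ exist, and all lie in $(0,C)$. Fix one.

The velocity $(\dot V,\dot Y)$ solves, almost everywhere, the linear system with matrix

$$J=\begin{pmatrix}-1&k\psi'(Y)\\ a\varphi'(u-V)&-1\end{pmatrix}.$$

The off-diagonal entries are nonnegative, so the closed positive and negative quadrants are forward invariant. Initially $\dot V<0<\dot Y$. Since $V(\tau)\ge V(0)$, the derivative $\dot V$ is positive somewhere.

If $\dot Y$ vanished at or before the first zero of $\dot V$, the velocity would remain in the negative quadrant, which is impossible. The velocity therefore enters the positive quadrant with $\dot Y>0$, and afterwards $e^s\dot Y$ is nondecreasing. So $\dot Y>0$ throughout, while $V$ first decreases and then is nondecreasing. In particular,

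$$V\le u,\qquad \int_0^\tau|\dot V|\,ds\le2u.$$

For $V$ to increase, $Y$ must have a zero $\sigma\in(0,\tau)$. By (12), $w\ge\beta Qe^{-\sigma}$. Hence

$$e^{-\sigma}\le C/\beta,\qquad (1+\sigma)e^{-\sigma}\le C\varepsilon,\qquad V(s)=(u-H)e^{-s}\ \text{ on }[0,\sigma]. \tag{13}$$

On $[\sigma,\tau]$ we have $0\le Y\le C$ and $\dot Y\le C$. If $Y(s)=h$, then $Y\ge h/2$ during the preceding time $h/(2C)$. Since $\psi(y)\ge cy$ on $[0,C]$, this gives $V(s)\ge c\beta h^2$. As $V\le u$, we conclude that

$$Y\le C\varepsilon\quad\text{on }[\sigma,\tau]. \tag{14}$$

Consequently $\psi'(Y)\ge c$ and $\dot V\le C/\varepsilon$ on $(\sigma,\tau]$.

The inequality $\dot Y(\sigma)>0$ and (13) give $w\ge a\varphi(u)-C/\beta$. Fix $u_0\in(0,\theta_-/2)$ with $\varphi(u_0)\le\varphi(\theta_-)/2$. The final rise of $V$ from $u-u_0$ to $u$ occurs after $\sigma$ and takes time at least $c\varepsilon$. During this rise $\dot Y\ge c$. Therefore

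$$\tau-\sigma\ge c\varepsilon,\qquad \hat H\ge c\varepsilon,\qquad \dot V(\tau)=k\psi(\hat H)-u\ge c/\varepsilon. \tag{15}$$

Together with the monotonicity above, this shows that $V<u$ on $(0,\tau)$.

By (13), $m(\sigma)=\varphi(u)+O(\varepsilon)$. For $s\in[\sigma,\tau]$, equation (12) gives

$$a\big(m(s)-m(\sigma)\big)=\beta Q(e^{-\sigma}-e^{-s})-Y(s). \tag{16}$$

Combining this with (14) and $m\le\varphi(u)$ yields

$$m=\varphi(u)+O(\varepsilon)\ \text{ on }[\sigma,\tau],\qquad \beta(e^{-\sigma}-e^{-\tau})=O(\varepsilon). \tag{17}$$

This proves (a). Since

$$w=aA+\beta Qe^{-\tau}+\hat H, \tag{18}$$

it also bounds the values of the three remainders.

### A.2 Estimates from the lTRC

The trajectory meets the lines $Y=0$ and $V=u$ only transversally. The vector field is continuous and piecewise $C^1$, so the solution is $C^1$ in $(u,H,Q,w)$ and the usual variational equation applies. Let

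$$\dot\eta=-J^{T}\eta,\qquad\eta(\tau)=(1,0).$$

Up to the factor $-1/\dot V(\tau)$, this is the lTRC of the phase. Both components of $\eta$ are nonnegative, and

$$\eta_1(s)\ge e^{s-\tau},\qquad \eta_2(s)=\int_s^\tau e^{s-r}k\psi'(Y)\eta_1\,dr.$$

Integrating the equation for $\eta_2$ gives

$$N:=\eta_2(0)+\int_0^\tau\eta_2\,ds=\int_\sigma^\tau k\psi'(Y)\eta_1\,ds.$$

It follows from these formulas and (15) that

$$N\ge c\beta\int_\sigma^\tau\eta_1\,ds\ge\frac c\varepsilon,\qquad \eta_2\le N,\qquad e^{-\tau}\le\frac{\eta_2(0)}N\le e^{-\sigma}. \tag{19}$$

On $(\sigma,\tau)$, the ratio $R=\eta_1/\eta_2$ satisfies

$$-\dot R=a\varphi'(u-V)-k\psi'(Y)R^2\le C-c\beta R^2.$$

Comparison in backward time gives $R(s)\le C\varepsilon\coth(c(\tau-s)/\varepsilon)$. By (15), $R(\sigma)\le C\varepsilon$.

On $[0,\sigma]$ we have $\eta_2(s)=\eta_2(0)e^s$ and $|\varphi'(u-V)-\varphi'(u)|\le Ce^{-s}$. Integrating the equation for $\eta_1$ gives

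$$\eta_1(0)=\eta_2(0)\Big(R(\sigma)+a\int_0^\sigma\varphi'(u-V)\,ds\Big)\le\eta_2(0)\big(C+a\sigma\varphi'(u)\big). \tag{20}$$

In particular, $\eta_1(0)\le C\varepsilon N$ by (13) and (19).

Pairing $\eta$ with the variational equation shows that $\partial V(\tau)/\partial w=N>0$. Every root $w$ is thus an upward crossing, so the root is unique and is $C^1$ in the data. The same pairing, with the endpoint condition $\delta V(\tau)+\dot V(\tau)\delta\tau=\delta u$, gives

$$N\delta w=\Big(1-\eta_1(0)+a\int_0^\tau\eta_2\,\varphi'(u-V)\,ds\Big)\delta u+\eta_1(0)\,\delta H+\beta\eta_2(0)\,\delta Q-\dot V(\tau)\,\delta\tau. \tag{21}$$

We estimate the four coefficients.

*The coefficient of $\delta u$.* Replacing $\varphi'(u-V)$ by $\varphi'(u)$ on $[0,\sigma]$ changes the integral by at most $C\sigma\eta_2(0)\le C\varepsilon N$. On $[\sigma,\tau]$ we use $\varphi'(u)\le C\varphi'(u-V)$. This holds by concavity or, in the convex case, because $\varphi'\ge\varphi'(0)>0$. The change on that interval is therefore at most a constant times

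$$a\int_\sigma^\tau\eta_2\,\varphi'(u-V)\,ds=\int_\sigma^\tau(\eta_1-\dot\eta_1)\,ds\le\int_\sigma^\tau\eta_1\,ds+R(\sigma)\eta_2(\sigma)\le C\varepsilon N.$$

Since $\int_0^\tau\eta_2\,ds=N-\eta_2(0)$, we obtain $\partial_uw=a\varphi'(u)+O(\varepsilon)$.

*The coefficients of $\delta H$ and $\delta Q$.* Equations (17), (19) and (20) give $\partial_Hw=O(\varepsilon)$ and $\partial_Qw=\beta e^{-\tau}+O(\varepsilon)$.

*The coefficient of $\delta\tau$.* The product $\eta\cdot(\dot V,\dot Y)$ is constant, so

$$\dot V(\tau)=\eta_2(0)\big(\beta Q-a\varphi(H)\big)-\eta_1(0)(u-H). \tag{22}$$

Hence $\partial_\tau w=-\beta Qe^{-\tau}+O(\varepsilon)$.

This proves (b) for the first remainder, and shows that all first derivatives of $w$ are bounded.

### A.3 The exit point and long durations

The quantity $W=\dot V\,\delta Y-\dot Y\,\delta V$ satisfies

$$\dot W=-2W+\dot V\big(\delta w-a\varphi'(u-V)\,\delta u\big).$$

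Let $\Delta=|\delta u|+|\delta H|+|\delta Q|+|\delta w|$. Since $|W(0)|\le C\beta\Delta$, $e^{-2\tau}\le C/\beta^2$ and $\int_0^\tau|\dot V|\,ds\le C$, we have $|W(\tau)|\le C\Delta$.

The endpoint condition and $\delta\hat H=\delta Y(\tau)+\dot Y(\tau)\delta\tau$ give $W(\tau)=\dot V(\tau)\,\delta\hat H-\dot Y(\tau)\,\delta u$. By (15),

$$|\delta\hat H|\le C\varepsilon\Delta. \tag{23}$$

Thus $\hat H=O_1(\varepsilon)$, and (18) completes the proof of (b).

For (c), the case $\tau\le1/\varepsilon$ follows from (b). If $\tau>1/\varepsilon$, then $\beta e^{-\tau/2}\le\tau^2e^{-\tau/2}\le C/\tau$. By (18) and (23), it suffices to show that $|\partial_\tau w|=\dot V(\tau)/N\le C/\tau$. There are two cases.

- If $\sigma\ge\tau/2$, then (19) and (22) give $\dot V(\tau)/N\le\beta Qe^{-\tau/2}\le C/\tau$.
- If $\sigma<\tau/2$, we use the explicit solution $\eta_1(s)=e^{s-\tau}\cosh(\sqrt{ak}\,(\tau-s))\ge1/2$ on $[\sigma,\tau]$, where $ak\ge1$. Then $N\ge k\tau/4$, while $\dot V(\tau)\le C/\varepsilon$.

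For (d), suppose that $\tau\varphi'(u)\le c\beta$ with $c$ small. Then (20) and (22) give $\eta_1(0)\le C\beta\eta_2(0)$ and $\dot V(\tau)\ge\frac12\beta Q\eta_2(0)$. Setting $\delta u=\delta w=0$ in (21) proves the claim. ∎

## Appendix B: Derivation of the timing equation

### B.1 Bounds on an arbitrary sequential rhythm

Consider a sequential rhythm with $\theta\in K$. In phase $i$ it solves (11) with

$$H_i=y_i(T_{i-1})\ge0,\qquad Q_i=(Bx(T_{i-1}))_{i+1}/\beta\le C,$$

and $V(t_i)=u$. Let $\sigma\ge1$ be the length of the interval on which unit $i$ fires alone.

The derivation of (14) used only $0\le V\le u\le C$, $w\le C$, $Y(\sigma)=0$, and $Y\ge0$ after $\sigma$. It therefore applies here, with constants depending only on $K$ and the network. In particular, $H_i\le C\varepsilon\le\theta_-/2$ for all $i$.

On $[0,\sigma]$ we have $y_i\ge\theta_-(1-e^{-s})$, so $m\ge c$ on $[1,\sigma]$. By (14) and (16), $m\ge c/2$ on $[\sigma,t_i]$. Since $x_i\ge m$, and $x_i$ decays at rate at most one during the first unit of time of the next phase, $\max_jx_j$ is bounded below along the whole orbit.

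It also follows that $Q_{i+1}\ge b_{i+2,i}\,x_i(T_i)\ge c$. Finally, $\theta_{i+1}\ge\beta Q_ie^{-\sigma}$ gives $t_i>\sigma\ge\log\beta-L_0$. This proves Proposition 1(i).

Choose $[Q_-,Q_+]\subset(0,\infty)$ to contain these bounds on the $Q_i$, and to contain in its interior all values $b_{i+2,i}\varphi_i(u)$ with $u\in[\theta_-,\theta_+]$.

### B.2 Matching the phases

Let $(\theta,t)\in K\times\mathcal D$, and let $(H,Q)\in[0,\theta_-/2]^n\times[Q_-,Q_+]^n$ be arbitrary. Lemma 7, applied to the data $(\theta_i,H_i,Q_i,t_i)$, gives $w_i$, $\hat H_i$ and $A_i$. By (11), the activity accumulated by unit $i+1$ during that phase is

$$D_i=\int_0^{t_i}e^{r-t_i}\psi(Y)\,dr=\frac{\theta_i-(\theta_i-H_i)e^{-t_i}}{\beta b_{i,i+1}}.$$

With $\mathbf e_i$ the coordinate vectors, let $X^i$ be the unique $n$-periodic solution of

$$X^i=e^{-t_i}X^{i-1}+A_i\mathbf e_i+D_i\mathbf e_{i+1}. \tag{24}$$

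Since $e^{-t_i}\le C/\beta$, Lemma 7(b) gives $X^i=\varphi_i(\theta_i)\mathbf e_i+O_1(\varepsilon)$.

For a sequential rhythm, $X^i=x(T_i)$, and

$$H_{i+1}=\hat H_i,\qquad Q_{i+1}=(BX^i)_{i+2}/\beta,\qquad \theta_{i+1}=w_i. \tag{25}$$

For fixed $(\theta,t)$, the first two groups of equations are a fixed point problem for $(H,Q)$. The map sends the domain into its interior and has Lipschitz constant $O(\varepsilon)$. Its unique fixed point is $C^1$ in $(\theta,t)$ and satisfies

$$H_i=O_1(\varepsilon),\qquad Q_i=b_{i+1,i-1}\varphi_{i-1}(\theta_{i-1})+O_1(\varepsilon).$$

Substitute these into $w_i$. Because $\beta e^{-t_i}\le e^L$, we obtain

$$w_i=a_i\varphi_i(\theta_i)+q_i\varphi_{i-1}(\theta_{i-1})+E_{i+1}(\theta,t),\qquad E=O_1(\varepsilon).$$

The third group in (25) is now exactly (5). This proves necessity in (ii). It also proves uniqueness, since $(\theta,t)$ determines the states $X^i$.

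For (iv), the explicit dependence on $t_j$ in the fixed point problem is through $e^{-t_j}$ and the remainders of phase $j$. By Lemma 7(c), these have derivatives $O(1/t_j)$. The same therefore holds for the fixed point, and for all the remainders evaluated at it. The only further term in $\partial E/\partial t_j$ is

$$-\beta e^{-t_j}\big(Q_j-b_{j+1,j-1}\varphi_{j-1}(\theta_{j-1})\big).$$

After multiplication by $t_j$, this is $O(\varepsilon\log\beta)$. This proves (iv).

### B.3 Reconstruction of the rhythm

Suppose that (5) holds, so that all of (25) holds. On phase $i$, define rates $f_i=\varphi_i(u-V)$ and $f_{i+1}=\varphi_{i+1}(Y)$ from Lemma 7, and set the other rates to zero. Extend $f$ periodically. Let $x$ be the periodic solution of $\dot x=-x+f$, and put $y=\theta-Bx$. Then $x(T_i)=X^i$.

On phase $i$, the functions $y_{i+1}$ and $Y$ solve the same linear equation, with the same initial value by (25). They therefore agree. Applied to the previous phase, this gives $y_i(T_{i-1})=\hat H_{i-1}=H_i$, so also $y_i=u-V$.

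It remains to show that each unit $j\notin\{i,i+1\}$ is silent. For such a unit, $B_{ji}=\beta b_{ji}$. On $[\sigma,t_i]$ we have $x_i\ge m\ge c$, so $y_j<0$. At the start of phase $i$ we have $y_j\le0$: if $j=i-1$ then $y_j=0$, and otherwise the preceding estimate applies to phase $i-1$. On $[0,\sigma]$ we have $y_i\ge H_i\ge c\varepsilon$, so

$$\dot y_j+y_j\le\theta_+-c\beta\varepsilon<0.$$

Hence $y_j<0$ on $(0,t_i]$. Thus $f=\varphi(y)$, and $x$ solves (1). By Lemma 7(a) it is a sequential rhythm with durations $t$. This completes (ii).

### B.4 Stability

All threshold crossings of this rhythm are transversal. Nearby solutions therefore pass through the same firing sets, and the passage from $\{y_{i-1}=0\}$ to $\{y_i=0\}$ is $C^1$. Keep $\theta$ fixed, and give variations on the entry section the norm $\|\delta x\|=|\delta x|+|\delta H_i|$, where $\delta H_i=-(B\,\delta x)_i$.

We have $|\delta Q_i|\le C|\delta x|$. Under the hypothesis of (iii), Lemma 7(d) gives $|\delta t_i|\le C\|\delta x\|$. Lemma 7(b) then gives

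$$|\delta\hat H_i|+|\delta A_i|\le C\varepsilon\|\delta x\|.$$

The state at the end of the phase is given by the update (24), whose other terms have variation $O(\|\delta x\|/\beta)$. Each passage thus contracts these norms by a factor $C\varepsilon$. The nontrivial multipliers have modulus at most $(C\varepsilon)^n<1$, which proves (iii). ∎
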